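# Conditions for Unimodality of the Sum When Sampling Without Replacement from an Equispaced Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ is drawn without replacement from a population of size $N$ whose values fill an equispaced grid. If the population frequencies are unimodal with maximum $M$, the sample sum is shown to be unimodal whenever $\min(n,N-n)\ge M/2+C$, where $C$ is an absolute constant. The coefficient $1/2$ cannot be lowered. For log-concave frequencies, $\min(n,N-n)\ge C$ is enough. No symmetry is assumed, and $C$ is not computed. A by-product is that, for large $\min(n,N-n)$, the Gaussian binomial coefficients are log-concave from the 26th power of $q$ to its mirror image.

**Keywords:** sampling without replacement, discrete unimodality, log-concavity

## 1. Introduction

Becnel, Riggs and Young (2013) refined the inequalities of Serfling (1974) for populations on an equispaced grid. They impose a variance condition on the draws, and motivate it by unimodal populations. Their bounds concern the sum of the draws, however, which raises a question about shape: *when is the sample sum from a unimodal population itself unimodal?*

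Let $\Omega_N=\{x_1,\dots,x_N\}$ have mean $\mu$ and variance $\sigma^2$. After a change of scale its distinct values are $J\ge2$ consecutive integers, which we call *sites*. Site $j$ has frequency $m_j\ge1$. Let $S_n$ be the sum of a sample of size $0<n<N$ drawn without replacement, and put

$$M=\max_j m_j,\qquad \bar n=\min(n,N-n),\qquad A(s)=\binom Nn P[S_n=s].\tag{1.1}$$

The smallest and largest values of $S_n$ are $s_-$ and $s_+$.

When every $m_j=1$, the $A(s)$ are the coefficients of the Gaussian binomial $\binom Nn_q$, and their unimodality is the theorem of Sylvester (1878). Its algebraic proof extends to *symmetric* unimodal frequencies (see Stanley, 1989) and depends on that symmetry. In this flat case, Canfield, Janson and Zeilberger (2011) and Ono (2025) proved log-concavity near the mean. Melczer, Panova and Pemantle (2020) estimated the coefficients and their first differences when $n$ and $N-n$ are comparable.

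For sampling with replacement, log-concavity passes to sums (Keilson & Gerber, 1971), and Odlyzko and Richmond (1985) treated high convolution powers of a fixed law. Neither result settles our question. Without replacement, even a flat population has a sum that is not log-concave. We know of no earlier result for general asymmetric populations.

We prove that $S_n$ is unimodal if the frequencies are unimodal and $\bar n\ge M/2+C$, or if they are log-concave and $\bar n\ge C$. The constant does not depend on $J$, $N$ or the frequencies. The first condition is best possible up to the value of $C$, and the corresponding statement for sampling with replacement is false.

We use injections near the ends of the range and Fourier analysis elsewhere, a division also used by Alpoge (2014). Conditioning independent Bernoulli variables goes back to Erdős and Rényi (1959), and the two-parameter tilt is in the spirit of Melczer et al. (2020). The main work is to make the two methods meet for all populations at once.

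Section 2 fixes notation, Section 2.1 contains four lemmas, and Section 2.2 gives the main result. Section 3 applies it to tail bounds. Standard facts are collected in the Appendix.

## 2. The Sets $U_J$ and $L_J$

**Definition 2.1** A population on $J$ sites belongs to $U_J$ if
$$m_l\ge\min(m_i,m_j)\quad\text{whenever } i\le l\le j.\tag{2.1}$$
It belongs to $L_J$ if $m_j^2\ge m_{j-1}m_{j+1}$ for all $j$, where $m_j=0$ off the sites. Thus $L_J\subset U_J$.

Translate the population so that $0$ is a site and $N_-\le n\le N-N_+$, where $N_-$ and $N_+$ count the negative and positive members. For an integer $s>s_-$, put

$$D=s-s_-,\qquad g=n-N_--m_0/2,\qquad Z=\bar n-m_0/2+|g|.$$

Then $|g|\le m_0/2$ and $N_\pm\ge Z-|g|\pm g$. If real numbers $k_j\in[0,m_j]$ sum to $n$, and $h_j=m_j-k_j$, then

$$\sum_j jk_j-s_-=\sum_{j<0}|j|h_j+\sum_{j>0}jk_j\ \ge\ |k_0-m_0/2-g|.\tag{2.2}$$

**Remark 2.2** Negating the population reverses the sequence $A$. Negating it and also replacing the sample by its complement only shifts $A$. We call this second operation *mirroring*. It preserves $D$, $Z$ and $\bar n$, exchanges $N_-$ and $N_+$, and changes the sign of $g$.

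### 2.1 Inequalities for $U_J$ and $L_J$

**Lemma 2.3** *For a population in $U_J$, if $Z\ge50D^{3/2}$, then $A(s-1)\le A(s)$.*

*Proof.* Consider samples with sum $s-1$, and let $k_j$ be the number of members selected at site $j$. By (2.2), the quantities $h_j$ $(j<0)$, $k_j$ $(j>0)$ and $|k_0-m_0/2-g|$ are at most $D-1$. By mirroring, we may assume that $g\le0$ if $m_0\ge4D$, and that $m_j\le m_0$ for all $j<0$ if $m_0<4D$.

Suppose first that $m_0,m_{-1}\ge4D$. A vector $(k_j)$ represents $\prod\binom{m_j}{k_j}$ samples. Moving one unit from site $-1$ to site $0$ is injective on such vectors and raises the sum by one. It multiplies the number of samples by
$$\frac{k_{-1}}{h_{-1}+1}\cdot\frac{h_0}{k_0+1}\ge3\cdot\frac{m_0/2-D}{m_0/2+D}\ge1,$$
which proves the claim.

In all other cases $m_j<4D$ for every $j<0$, and $N_-\ge Z-4D$. Moreover, either $g\le-D$ or $N_+\ge Z-4D$. Let $r=\lfloor2\sqrt D\rfloor$, so that $r(r+1)\ge2D$ and $Z-4D\ge23Dr$. There are then at least $5r$ negative sites.

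Suppose that $g\le-D$, or that $m_j\ge2D$ for some $1\le j\le r$. Then some site $j_1\in[0,r]$ satisfies $2k_{j_1}+1\le m_{j_1}$ in every sample under consideration. Mark one member at each site $j_1-i$, $1\le i\le5r$. Let $H$ be the set of $i$ whose marked member is not selected.

The elements $i\le2r$ of $H$ sum to at most $r(2r+1)$. An element $i>2r$ is at most twice the distance from its site to $0$, so by (2.2) these elements sum to less than $2D$. Hence
$$\sum_{i\in H}i<3r^2+2r<5r(5r+1)/4.$$

Apply the injection of Proposition 2 to $H$, leaving the unmarked members outside site $j_1$ unchanged. This either exchanges a selected marked member for the next higher one, or drops the marked member at $j_1-1$ and increases $k_{j_1}$ by one. The sample sum rises by one, and $\binom{m_{j_1}}{k_{j_1}}$ does not decrease. The map is injective, because the unchanged members and $s$ determine the sum of $H$. So $A(s-1)\le A(s)$.

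Finally, suppose that $g>-D$ and $m_j<2D$ for $1\le j\le r$. Then $N_+\ge23Dr$, so $1,\dots,r$ are all sites. Mark one member at each of $-r,\dots,r$. By (2.2), the selected marked members sum to at most $-r(r+1)/2+D-1\le-1$. Fix the selected unmarked members and apply Proposition 1. □

For the remaining lemmas, assume $s_-<s\le n\mu$. Choose $\alpha,\beta$ so that
$$y_j=e^{\alpha-\beta j},\qquad p_j=\frac{y_j}{1+y_j},\qquad k_j=m_jp_j$$
satisfy $\sum k_j=n$ and $\sum jk_j=s$.

Such a choice exists. A mixture of the constant vector $n/N$ and the indicator of a lowest sample gives $\eta\in(0,1)^N$ with $\sum\eta_l=n$ and $\sum\eta_lx_l=s$. The function $\sum_l[\log(1+e^{\alpha-\beta x_l})-\eta_l(\alpha-\beta x_l)]$ is coercive, and its minimizer has the required property. Since $s\le n\mu$, we have $\beta\ge0$. Mirroring preserves $\beta$ and replaces $p_j$ by $1-p_{-j}$.

With $h_j=m_j-k_j$, identity (2.2) becomes
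$$D=\sum_{x\in\mathbb Z}\min\Big\{\sum_{i\le x}h_i,\ \sum_{j>x}k_j\Big\},\tag{2.3}$$
because the first inner sum is the smaller for $x<0$ and the second is the smaller for $x\ge0$.

Select each member independently, with probability $p_j$ at site $j$. Let $K$ be the number selected and $Y$ their sum. Then $Q(r)=P[K=n,Y=r]$ is proportional to $A(r)e^{-\beta r}$. Hence the inequality
$$A(s)^2>A(s-1)A(s+1)\tag{2.4}$$
is equivalent to the same inequality for $Q$. Put
$$w_j=m_jp_j(1-p_j),\quad W=\sum w_j,\quad c=\frac1W\sum jw_j,\quad \tau^2=\sum w_j(j-c)^2,$$
$$\Psi(t)=W-\Big|\sum w_je^{\mathrm ijt}\Big|.$$

The next lemmas concern sequences of triples (population, $n$, $s$), along which $J$ may vary. Each asserts (2.4) for all late terms, so we may pass to subsequences freely. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of the term. TV denotes the total variation of a sequence extended by zero.

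**Lemma 2.4** *Suppose there are $T\to\infty$, $\Lambda\ge1$, sites $j_*$ and a fixed $\gamma>0$ such that*

*(a) $\Psi(t)\gtrsim T^\gamma\min(1,\Lambda^2t^2)$ for $|t|\le\pi$;*

*(b) $w_j\lesssim T^3\Lambda^{-1}e^{-|j-j_*|/\Lambda}$ for $j\ne j_*$;*

*(c) either $\Lambda\le T^6$, or else $n\lesssim T$, $\max y_j\lesssim n/\Lambda$ and $\mathrm{TV}(m_jy_j)\lesssim n^2/\Lambda$.*

*Then (2.4) eventually holds.*

*Proof.* We have $\Psi(t)\le\min(W,\tau^2t^2/2)$ and $\tau^2\le\sum w_j(j-j_*)^2$. So (a) and (b) give
$$n\ge W\to\infty,\qquad T^\gamma\Lambda^2\lesssim\tau^2\lesssim T^3\Lambda^2.$$
Let $\rho=10\Lambda\log T$, so that $\rho=o(\tau)$. By (b), $\sum_{|j-j_*|>\rho}w_j|j-j_*|^d\lesssim\Lambda^d$ for $d=1,3$. Thus eventually $|c-j_*|\le2\rho$, and
$$\sum w_j|j-c|^3\le3\rho\tau^2+O(\Lambda^3)\le4\rho\tau^2=o(\tau^3).\tag{2.5}$$

Define $F(t)=\sqrt{2\pi W}\,E[e^{\mathrm it(Y-s)};K=n]$. By Fourier inversion and periodicity,
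$$F(t)=\sqrt{\frac W{2\pi}}\int_{-\pi}^{\pi}Ee^{\mathrm i(\theta-ct)(K-n)+\mathrm it(Y-s)}\,d\theta.$$
The integrand has modulus at most $e^{-G}$, where $G=\sum w_j\{1-\cos(\theta+(j-c)t)\}$. For a suitable $\theta_0=\theta_0(t)$,
$$G=\Psi+(W-\Psi)\{1-\cos(\theta-\theta_0)\}\ge\tfrac12\Psi+\tfrac14W\{1-\cos(\theta-\theta_0)\}.$$
Therefore
$$|F(t)|\lesssim e^{-\Psi(t)/2}.\tag{2.6}$$

Put $t=u/\tau$ and $\theta=v/\sqrt W$. The variables $K$ and $Y-cK$ are uncorrelated, with variances $W$ and $\tau^2$. By (2.5) and Lyapunov's theorem, the integrand tends to $e^{-(u^2+v^2)/2}$. The inequality $1-\cos\theta\le2\{1-\cos(\theta+x)\}+x^2$ gives $G\ge v^2/\pi^2-u^2/2$. Dominated convergence now yields $F(u/\tau)\to e^{-u^2/2}$.

We claim that $|F(u/\tau)|\lesssim(1+|u|)^{-5}$ for $|u|\le\pi\tau$. There are three ranges.

If $|t|\le1/(12\rho)$, then Proposition 3(b) and (2.5) give
$$\Psi(t)\ge\tfrac12\tau^2t^2-\tfrac23|t|^3\sum w_j|j-c|^3\ge u^2/4,$$
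and (2.6) applies.

If $|t|>1/(12\rho)$ and $|u|\le T^8$, then (a) gives $\Psi(t)\gtrsim T^\gamma/\log^2T$, and (2.6) applies again.

The range $|u|>T^8$ is eventually empty if $\Lambda\le T^6$, so assume the second alternative in (c). Let $z_l=y_{x_l}/\sum m_jy_j$, and note that $\sum m_jy_j\ge n$. Since $|u|\le\pi\tau\lesssim T^{3/2}\Lambda$, condition (c) and Proposition 3(d) give
$$\zeta:=\max z_l\lesssim T^{3/2}/|u|,\qquad\Big|\sum z_le^{\mathrm itx_l}\Big|\lesssim T^{5/2}/|u|.$$
The second quantity and $n\sqrt\zeta$ are both $o(|u|^{-1/4})$. Given $K=n$, a sample has probability proportional to the product of its $z_l$. So Proposition 4 gives $|F(t)/F(0)|\le2|u|^{-n/4}$, and the claim follows.

A second inversion, with dominated convergence, gives
$$\tau^3\sqrt{2\pi W}\,\{2Q(s)-Q(s-1)-Q(s+1)\}=\frac1{2\pi}\int_{-\pi\tau}^{\pi\tau}2\tau^2\Big(1-\cos\frac u\tau\Big)F\Big(\frac u\tau\Big)du\to\frac1{\sqrt{2\pi}}.$$
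The limit is positive, so the arithmetic–geometric mean inequality yields (2.4). □

**Lemma 2.5** *Suppose the populations lie in $U_J$, with $\bar n\ge M/2$, $\bar n\to\infty$ and $D\to\infty$. If each term satisfies $M\le D^{7/4}$ or $Z<50D^{3/2}$, then (2.4) eventually holds.*

*Proof.* We verify the hypotheses of Lemma 2.4 with $\Lambda=\min(J,1+\lceil1/\beta\rceil)$, read as $J$ when $\beta=0$. Note that $e^{-\beta d}\le e^{1-d/\Lambda}$ for $0\le d<J$. If $\beta\le1$, then $\beta(\Lambda-1)\le2$. If $\beta\ge1$, then $\Lambda=2$.

*Case 1: $p:=\max p_j\le1/100$.* Take $T=n$, and let $j_*$ be the lowest site. From
$$\tfrac12\le n/M\le\sum p_j\le2p/(1-e^{-\beta})$$
we get $\beta<1$. Hence $w_j\gtrsim p$ on the lowest $\Lambda$ sites. It follows that $p\Lambda\lesssim n$ and, by Proposition 3(c),
$$\Psi(t)\gtrsim p\Lambda\min(1,\Lambda^2t^2).\tag{2.7}$$

The frequencies are unimodal and the other factors are monotone, so $\mathrm{TV}(w_j)\le4Mp$ and $\mathrm{TV}(m_jy_j)\le8Mp$. Also $w_j\le2Mpe^{-\beta(j-j_*)}$. Since $M\le2n$, conditions (b) and (c) follow.

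Proposition 3(d) gives $\Psi(t)\ge0.99n-4\pi np/|t|\ge n/2$ for $30p\le|t|\le\pi$. For smaller $t\neq0$, apply Proposition 3(a) with $k=\lceil30p/|t|\rceil$. This yields
$$\Psi(t)\gtrsim n\min(1,t^2/p^2)\ge n\min\{1,(p\Lambda)^{-2}\}\min(1,\Lambda^2t^2).$$
This bound or (2.7) gives (a) with $\gamma=1/3$, according as $p\Lambda\le n^{1/3}$ or not.

By mirroring, we may now assume $\max p_j>1/100$ and $\min p_j<99/100$. Take $T=D$ and $\gamma=1/40$. If $\beta\le1$, some site has $|\log y_j|\le\log99$, and so $w_j\gtrsim1$ on $\Lambda$ consecutive sites. By (2.2), therefore, $\Lambda\lesssim D$ for every $\beta$, which gives (c).

Proposition 3(c) gives (a) if $\Lambda\ge D^\gamma$. If $\Lambda<D^\gamma$, it gives (a) provided that
$$\omega:=\max_j\min(w_j,w_{j+1})\gtrsim D^{3\gamma}.\tag{2.8}$$
It remains to prove (b), and to prove (2.8) when $\Lambda<D^\gamma$.

*Case 2: $M\le D^{7/4}$.* Let $j_*$ be the last site with $p_j\ge1/2$, or the lowest site if there is none. Then $h_j$ for $j<j_*$, and $k_j$ for $j>j_*$, are $\lesssim Me^{-|j-j_*|/\Lambda}$. This gives (b).

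For sites $i\le l\le j$, condition (2.1) and the monotonicity of $p_l$ give
$$w_l\ge\frac{m_im_j}M(1-p_i)p_j=\frac{h_ik_j}M.$$
Thus $\min(h_i,k_j)\le\sqrt{M\omega}$ for $i<j$. Also $\min(h_i,k_j)\lesssim Me^{-r/\Lambda}$, where $r=\max(|i-j_*|,|j-j_*|)$. With $\rho=10\Lambda\log D$ and $\Lambda<D^\gamma$, identity (2.3) gives
$$D\le\sum_{i<j}(j-i)\min(h_i,k_j)\lesssim\rho^3\sqrt{M\omega}+M\sum_{r>\rho}r^2e^{-r/\Lambda}.$$
The last term tends to zero. Hence $\omega\gtrsim D^2/(M\rho^6)\gtrsim D^{1/4-7\gamma}=D^{3\gamma}$.

*Case 3: $M>D^{7/4}$.* Now $(M-m_0)/2+|g|\le Z<50D^{3/2}=o(M)$. So $m_0/M\to1$, and (2.2) gives $p_0\to1/2$. Take $j_*=0$ and $w'=\max(w_{-1},w_1)$.

For $j\neq0$, the weight $w_j$ is of order $m_je^{-\beta|j|}$. So are $h_j$ for $j<0$ and $k_j$ for $j>0$. By (2.1), $m_j\le2m_{\operatorname{sgn}j}$. All these quantities are therefore $\lesssim w'e^{-|j|/\Lambda}$, and (2.2) gives $w'\le D\lesssim w'\Lambda^2$. This proves (b). Since $w_0\gtrsim M\ge w'$, it also gives $\omega\gtrsim D/\Lambda^2$, which proves (2.8). □

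**Lemma 2.6** *Suppose the populations lie in $L_J$, with $\bar n\to\infty$ and $Z<50D^{3/2}$. Then (2.4) eventually holds.*

*Proof.* The sequence $w_j$ is log-concave. Call $f$ a *crossing* if $f$ and $f+1$ are sites with $p_f\ge1/2\ge p_{f+1}$. At a crossing, $m_{f+2}\le m_{f+1}^2$ and $y_{f+2}\le y_{f+1}^2$. Together with the mirrored inequalities, this gives
$$w_{f+2}\le16w_{f+1}^2,\qquad w_{f-1}\le16w_f^2.\tag{2.9}$$

We first show that $W\to\infty$. Suppose instead that $W$ is bounded. There must be a crossing, since otherwise $W\ge\bar n/2$. To the right of $f+1$, the weight falls to at most $w_{f+1}/2$ in boundedly many steps: in one step if $w_{f+1}\le1/32$, by (2.9), and in at most $64W$ steps otherwise. The same holds to the left of $f$.

By log-concavity, $\sum w_j|j-f|$ is then bounded. By (2.3), $D$ is at most twice this sum. But (2.2) gives $m_0/2-|g|\le\min(k_0,h_0)+D\le2W+D$. So $Z\to\infty$, contradicting $Z<50D^{3/2}$.

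Let $j_*$ maximize $w_j$, and put $w'=\max_{j\ne j_*}w_j$. The sites with $w_j\ge w'/2$ form an interval of $b\ge2$ sites. Set $T=bw'$ and $\Lambda=2b$. Since $w_{j_*\pm b}<w'/2$, log-concavity gives
$$w_j\le2w'e^{-|j-j_*|/\Lambda}\qquad(j\ne j_*).\tag{2.10}$$

*Suppose $T\to\infty$.* Conditions (a) and (b) of Lemma 2.4 follow from Proposition 3(c) and (2.10). To check (c), assume $\Lambda>T^6$. Then $w_{j_*}\le2w'$, since otherwise $b\le3$. Hence $\max w_j\lesssim T/\Lambda\to0$.

A crossing would now force $W\to0$, by (2.9) and log-concavity. After mirroring, therefore, all $p_j\le1/2$. Then $n\asymp W\asymp T$ and $y_j\le m_jy_j\le4w_j$. The sequence $m_jy_j$ is log-concave, so its total variation is twice its maximum. This proves (c).

*Suppose $T$ is bounded.* Translate so that $j_*=0$. By (2.10), $W-w_0$ is bounded, so $w_0\to\infty$. Let $B_j$ be the binomial number of members selected at site $j$. The count $B_0$ is independent of $(K-B_0,Y)$, and $K-B_0$ has bounded variance. The local de Moivre–Laplace theorem for $B_0$ gives
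$$\sqrt{2\pi w_0}\,Q(s+d)-P[Y=s+d]\to0\qquad(d=0,\pm1).$$

Since $w_j\le w'(w'/w_0)^{|j|-1}$, the sites with $|j|\ge2$ contribute $o(1)$ to the variance of $Y$. For $j=\pm1$, one of $B_j$ and $m_j-B_j$ has bounded mean. Along a subsequence it converges to a binomial, Poisson or degenerate law.

Thus $Y-s$ converges in law to a shifted, signed sum of two independent variables of these kinds. The limit is integer-valued with mean zero, so its support is an integer interval containing $0$. By Proposition 5 it is strictly log-concave at $0$, and (2.4) follows. □

### 2.2 Main Result

**Theorem 2.7** *There is an absolute constant $C$ with the following properties for every $J$.*

*(i) If $\Omega_N\in U_J$ and $\bar n\ge M/2+C$, then $S_n$ is unimodal. Moreover, (2.4) holds whenever $\min(s-s_-,s_+-s)\ge M^{4/7}+C$.*

*(ii) If $\Omega_N\in L_J$ and $\bar n\ge C$, then $S_n$ is unimodal.*

*Proof.* If $S_n$ is not unimodal, there are $s\le s'$ with
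$$A(s-1)>A(s)=\dots=A(s')<A(s'+1).$$
After negating the population if necessary, we obtain an $s$ with $s_-<s\le n\mu$ and $A(s-1)>A(s)\le A(s+1)$. At this point (2.4) fails, and Lemma 2.3 forces $Z<50D^{3/2}$.

Suppose no constant gives unimodality in (i). Then there is a sequence of such triples with $\bar n-M/2\to\infty$. Since $Z\ge\bar n-M/2$, we have $D\to\infty$, contradicting Lemma 2.5. In the same way, failure of (ii) contradicts Lemma 2.6.

Finally, suppose no constant gives the second assertion of (i). After negation, we obtain triples violating (2.4) with $s\le n\mu$, $\bar n-M/2\to\infty$, $D\to\infty$ and $M\le D^{7/4}$. This also contradicts Lemma 2.5. □

**Remark 2.8** The coefficient $1/2$ is sharp. Take $M$ zeros and one member at each of $1,\dots,L$, where $L\ge3$. For every $2\le n\le M/2$,
$$A(0)=\binom Mn>A(1)=A(2)=\binom M{n-1}<A(3)=\binom M{n-1}+\binom M{n-2}.$$

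If the same population is sampled *with* replacement, the sums $0,1,2$ have probabilities proportional to $M^n$, $nM^{n-1}$ and $nM^{n-1}+\binom n2M^{n-2}$. Unimodality then fails for all $2\le n<M$. Taking $M$ and $L$ large shows that part (i) is false for independent draws.

The constant in (i) must exceed $3$. For the population $\{1,2,2,3,4,5,6,7\}$ and $n=4$, the counts are
$$1,1,3,4,6,7,9,8,9,7,6,4,3,1,1.$$

**Corollary 2.9** *Let $N$ be even and $\Omega_N\in U_J$, with $N-M\ge2C$. Then $S_{N/2}$ is symmetric and unimodal, however skewed the population is.*

*Proof.* Complementation gives symmetry, and Theorem 2.7(i) gives unimodality. □

**Corollary 2.10** *Write $\binom Nn_q=\sum c_kq^k$. If $\bar n$ exceeds an absolute constant, then $c_k^2>c_{k-1}c_{k+1}$ for $26\le k\le n(N-n)-26$. The number $26$ cannot be lowered.*

*Proof.* Theorem 2.7(i) with $M=1$ covers all $k$ at distance at least $C+1$ from both ends. For $k\le\bar n$, the coefficient $c_k$ is the number of partitions of $k$. These numbers are strictly log-concave for $k\ge26$ (Nicolas, 1978; DeSalvo & Pak, 2015), while at $k=25$ we have $1958^2<1575\cdot2436$. Symmetry handles the upper end. □

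## 3. An Application

The Chebyshev bound used by Becnel et al. (2013) is $(1-f_n)\sigma^2/(n\varepsilon^2)$, where $f_n=(n-1)/(N-1)$. Under either hypothesis of Theorem 2.7, adding an independent uniform variable on $(-\frac12,\frac12)$ to $S_n$ produces a unimodal density. The inequality of Vysochanskij and Petunin (1980) states that, for a unimodal density of variance $v$, a deviation of at least $r$ from the mean has probability at most $4v/(9r^2)$ when $r^2\ge8v/3$. Hence
$$P[|S_n-n\mu|\ge n\varepsilon]\le\frac49\cdot\frac{n(1-f_n)\sigma^2+1/12}{(n\varepsilon-1/2)^2},\tag{3.1}$$
provided $n\varepsilon>1/2$ and the right side is at most $1/6$. Apart from the continuity correction, this is $4/9$ of the Chebyshev bound, and it does not involve the range.

Their example samples 100 of 4,000 heights, recorded in whole inches from 60 to 78. Suppose 3,982 people measure 60 inches and one person has each other height. This population is unimodal. Every conditional variance in the first 100 draws is below $1$, so their variance condition holds. Yet $S_{100}$ is not unimodal, by Remark 2.8.

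For a log-concave histogram of heights, in contrast, (3.1) applies whenever $C\le n\le4000-C$. We have not computed $C$, so we cannot certify that this range includes $n=100$. The least admissible constants in the two parts of Theorem 2.7 remain to be found.

## References

Alpoge, L. (2014). Proof of a conjecture of Stanley–Zanello. arXiv:1308.2358.

Becnel, J., Riggs, K., & Young, D. (2013). Probability inequalities for the sum of random variables when sampling without replacement. *International Journal of Statistics and Probability, 2*(4), 75.

Canfield, E. R., Janson, S., & Zeilberger, D. (2011). The Mahonian probability distribution on words is asymptotically normal. *Advances in Applied Mathematics, 46*, 109–124.

DeSalvo, S., & Pak, I. (2015). Log-concavity of the partition function. *Ramanujan Journal, 38*, 61–73.

Erdős, P., & Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci., 4*, 49–61.

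Keilson, J., & Gerber, H. (1971). Some results for discrete unimodality. *Journal of the American Statistical Association, 66*, 386–389.

Melczer, S., Panova, G., & Pemantle, R. (2020). Counting partitions inside a rectangle. arXiv:1805.08375.

Nicolas, J.-L. (1978). Sur les entiers N pour lesquels il y a beaucoup de groupes abéliens d'ordre N. *Annales de l'Institut Fourier, 28*(4), 1–16.

Odlyzko, A. M., & Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. *Annals of Probability, 13*, 299–306.

Ono, K. (2025). Hermite-Jensen limits and d log-concavity of q-multinomials. arXiv:2511.02628.

Proctor, R. A. (1982). Solution of two difficult combinatorial problems with linear algebra. *American Mathematical Monthly, 89*, 721–734.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics, 2*, 39–48.

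Stanley, R. P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods, 1*, 168–184.

Stanley, R. P. (1989). Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Annals of the New York Academy of Sciences, 576*, 500–535.

Sylvester, J. J. (1878). Proof of the hitherto undemonstrated fundamental theorem of invariants. *Philosophical Magazine, 5*, 178–188.

Vysochanskij, D. F., & Petunin, Y. I. (1980). Justification of the 3σ rule for unimodal distributions. *Theory of Probability and Mathematical Statistics, 21*, 25–36.

## Appendix

### 1. Subsets with a Given Sum

**Proposition 1** (Sylvester, 1878) *For every $k$ and every integer $d\le-1$, there are at least as many $k$-subsets of $\{-r,\dots,r\}$ with sum $d+1$ as with sum $d$.*

**Proposition 2** (Stanley, 1980; Proctor, 1982) *Let $0\le d<L(L+1)/4$. There is an injection from the subsets of $\{1,\dots,L\}$ with sum $d$ to those with sum $d+1$ which, on each subset, either increases one element by one or adjoins the element $1$.*

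### 2. Elementary Estimates

**Proposition 3** *For finitely many nonnegative weights $w_j$ with sum $W>0$, and $0<|t|\le\pi$:*

*(a) $\Psi(kt)\le k^2\Psi(t)$ for integers $k$;*

*(b) $\Psi(t)\ge(2W)^{-1}\sum_{i,j}w_iw_j\{1-\cos((i-j)t)\}$;*

*(c) if $w_j\ge w$ on $b\ge2$ consecutive sites, then $\Psi(t)\gtrsim wb\min(1,b^2t^2)$;*

*(d) $|\sum w_je^{\mathrm ijt}|\le\pi\,\mathrm{TV}(w_j)/(2|t|)$.*

*Proof.* We have $\Psi(t)=\min_\theta\sum w_j\{1-\cos(\theta+jt)\}$. This gives (a), since $1-\cos kx\le k^2(1-\cos x)$. It also shows that $\Psi$ increases with the weights.

Part (b) is the inequality $W-x\ge(W^2-x^2)/(2W)$ with $x=|\sum w_je^{\mathrm ijt}|$.

For (c), reduce the weights to $w$ on the interval and zero elsewhere. Use (b) if $|t|\le\pi/b$. Otherwise, the geometric sum has modulus at most $w/\sin(\pi/2b)\le wb/\sqrt2$.

For (d), multiply the sum by $1-e^{\mathrm it}$. □

**Proposition 4** *Let $e_n$ be the elementary symmetric polynomial. Suppose $0\le z_l\le\zeta\le1$, $\sum z_l=1$ and $|\eta_l|=1$. Then*
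$$n!\,e_n(z)\ge1-n^2\zeta,\qquad n!\,|e_n(z_1\eta_1,\dots,z_N\eta_N)|\le\Big(\Big|\sum z_l\eta_l\Big|+n\sqrt\zeta\Big)^n.$$

*Proof.* The left side of the first inequality is the probability of no repetition in $n$ independent draws from $z$, so a union bound applies.

For the second, expand $n!\,e_n$ as a signed sum over permutations, in which a $k$-cycle contributes $\sum(z_l\eta_l)^k$. For $k\ge2$ this has modulus at most $\zeta^{k/2}$. At most $\binom ndn^d$ permutations move exactly $d$ points, and the binomial theorem finishes the proof. □

**Proposition 5** *Suppose two probability functions are supported on integer intervals and are strictly log-concave at every point of their supports. Then so is their convolution.*

*Proof.* Write $\Delta a(i)=a(i)^2-a(i-1)a(i+1)$. All $2\times2$ minors of the Toeplitz matrices of the two functions are nonnegative. Keeping only consecutive indices in the Cauchy–Binet formula gives $\Delta(a*b)(s)\ge\sum_i\Delta a(i)\,\Delta b(s-i)$. The right side is positive on the support of $a*b$. □
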